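# Continuity of data-driven MPC: sharp worst-case rates under ellipsoidal input constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust stability of data-driven model predictive control (DD-MPC) can be proved by treating measurement noise of size $\bar\varepsilon$ as an input disturbance of model-based MPC. For polytopic input constraints, the known disturbance bound is a power of $\bar\varepsilon$ with a plant-independent exponent. We show that this fails for a Euclidean ball, for schemes with terminal equality constraints. Consider plants of order $n$ with an invertible state matrix and $m$ independent inputs, $2\le m\le n$, and a horizon $L>2n$. The best bound that holds uniformly on bounded sets of feasible initial conditions has worst-case order $\bar\varepsilon^{1/q}$, where $q=2^{n-m+1}$. The lower bound applies to every algorithm, even one that knows the plant. Suitably regularized DD-MPC attains this order for every compact, strongly convex input set, without a constraint qualification. We also find the exact worst-case rate for all positive regularization exponents with sum at most two. The lower bound uses a nongeneric plant and initial conditions at the edge of the feasible set. Generic plants admit the exponent $1/2$.

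## I. Introduction

The Fundamental Lemma [2] describes the trajectories of a linear time-invariant (LTI) system through one measured trajectory. It has led to predictive controllers that work directly on data [3] and have closed-loop guarantees [4], see [6] for a survey.

Berberich, Köhler, Müller, and Allgöwer [1], extending [5], split the stability analysis of such controllers into two steps. They first prove the continuity estimate

$$\|\hat u^*-\bar u^*\|\le\beta_{\mathrm u}(\bar\varepsilon),\qquad \beta_{\mathrm u}\in\mathcal K_\infty, \tag{1}$$

where $\hat u^*$ is the input planned from noisy data and $\bar u^*$ is the input planned by model-based MPC. They then invoke inherent robustness of the model-based scheme. The estimate [1, Theorem IV.1] assumes a polytopic input set and a linear independence constraint qualification (LICQ). Its proof gives $\beta_{\mathrm u}(\bar\varepsilon)=O(\bar\varepsilon^{1/4})$ for a suitable tuning, whatever the system order.

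In this paper, we determine how much of (1) survives when the LICQ is dropped and the polytope is replaced by an ellipsoid. The estimate still holds, but its best exponent can be exponentially small in the order. For example, we give a plant of order seven, with two inputs confined to the unit disc, for which a state change below $10^{-147}$ moves the first optimal input by more than $10^{-3}$.

The mechanism is a chain of square roots, known from error bounds in convex optimization [8], [9]. We show that time-invariant dynamics can generate such a chain from a single disc. We then prove a matching upper bound for the minimizer, uniformly in the initial condition.

Section II introduces the setting. Sections III and IV contain the upper and lower bounds, respectively, and Section V concludes the paper.

*Notation.* We write $\mathbb I_{[a,b]}$ for the integers in $[a,b]$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $X^\dagger$ for the Moore–Penrose inverse. The Hankel matrix of a sequence $u$ with $L$ block rows is $H_L(u)$. The relation $a\lesssim b$ means $a\le cb$ for a constant $c$. This constant may depend on the plant, the noise-free data, the design parameters, and a bound on the initial condition. It does not depend on $\bar\varepsilon$, the noise, or the particular initial condition.

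## II. Preliminaries

We consider a controllable and observable system

$$x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k \tag{2}$$

with $x_k\in\mathbb R^n$ and $u_k\in\mathbb U\subset\mathbb R^m$. The extended state $\xi_t$ collects the inputs and outputs at times $t-n,\dots,t-1$. We fix a horizon $L\ge2n$ and a data trajectory $(u^{\mathrm d},y^{\mathrm d})$.

**Assumption II.1.** The matrix $H_{L+2n}(u^{\mathrm d})$ has full row rank.

By the Fundamental Lemma [2], the trajectories $z=(u,y)$ of (2) on $\mathbb I_{[-n,L-1]}$ then form the image of

$$H=\begin{bmatrix}H_{L+n}(u^{\mathrm d})\\ H_{L+n}(y^{\mathrm d})\end{bmatrix}.$$

For $Q,R\succ0$, let

$$\langle z,z'\rangle=\sum_{k=0}^{L-1}\big(u_k^\top Ru_k'+y_k^\top Qy_k'\big),\qquad J(z)=\langle z,z\rangle.$$

Let $\mathcal Z(\xi)$ be the set of sequences $z$ whose first $n$ samples equal $\xi$, whose last $n$ samples vanish, and which satisfy $u_k\in\mathbb U$ for $k\in\mathbb I_{[0,L-1]}$. The nominal problem is

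$$J_L^*(\xi)=\min_{z,\alpha}\{J(z): z=H\alpha,\ z\in\mathcal Z(\xi)\}. \tag{3}$$

It is equivalent to model-based MPC with the terminal constraint $x_M=0$, where $M=L-n$. We call $\xi$ *feasible* if (3) is feasible, and denote the optimal trajectory by $\bar z=(\bar u^*,\bar y^*)$.

Now suppose every output sample, offline and online, carries noise of norm at most $\bar\varepsilon\in(0,1]$. Let $E$ be the Hankel matrix of the offline noise, and let $\tilde\xi$ be the measured extended state. The robust problem of [1] is

$$\min_{z,\alpha,\sigma}\Big\{J(z)+\mu\|\alpha\|^2+\tfrac1\nu\|\sigma\|^2:\ z+(0,\sigma)=H\alpha+(0,E\alpha),\ z\in\mathcal Z(\tilde\xi)\Big\}, \tag{4}$$

where $\mu=\lambda_\alpha\bar\varepsilon^{\beta_\alpha}$ and $\nu=\bar\varepsilon^{\beta_\sigma}/\lambda_\sigma$. Its minimizer is denoted by $(\hat z,\hat\alpha,\hat\sigma)$, with $\hat z=(\hat u^*,\hat y^*)$.

**Assumption II.2.** The parameters $\lambda_\alpha,\lambda_\sigma,\beta_\alpha,\beta_\sigma$ are positive, and $\beta_\alpha+\beta_\sigma\le2$.

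In [1], the last inequality is strict. The case of equality will contain the optimal tuning. Assumption II.2 implies

$$\bar\varepsilon^2\lesssim\mu\nu. \tag{5}$$

## III. Data-driven MPC with strongly convex constraints

We first extend (1) to curved input sets and then record the closed-loop consequence.

### A. Continuity of the optimal input

**Assumption III.1.** The set $\mathbb U$ is compact, convex, and contains $0$. There is $\kappa>0$ such that, for all $a,b\in\mathbb U$, the ball of radius $\kappa\|a-b\|^2$ around $(a+b)/2$ lies in $\mathbb U$.

The unit ball has this property with $\kappa=1/8$. Hence, so do ellipsoids containing $0$ and their finite intersections.

An input $u=(u_0,\dots,u_{M-1})$ contributes $Gu=\sum_kG_ku_k$ to the terminal state, where $G_k=A^{M-1-k}B$. For an index set $I$, let $G_I$ consist of the blocks $G_k$ with $k\in I$.

**Definition III.1.** The plant has *depth at most $r$* if every strictly increasing chain

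$$\{0\}\subsetneq W_1\subsetneq\dots\subsetneq W_j,\qquad W_i=\operatorname{im}G_{\{k_1,\dots,k_i\}},$$

has $j\le r$. It is in *general position* if $\operatorname{rank}G_I=\min\{n,m|I|\}$ for all $I$.

Every plant has depth at most $n$. If $A$ is invertible and $\operatorname{rank}B=m$, then $\dim W_1=m$, so the depth is at most $n-m+1$.

Almost every pair $(A,B)$ is in general position. Since the property is given by nonvanishing minors, one example suffices. Take $A=\operatorname{diag}(t_i^m)$ and $B_{ij}=t_i^{j-1}$ with distinct $t_i>0$. Then $G$ is a generalized Vandermonde matrix, all of whose minors are nonzero.

**Theorem III.1.** *Suppose Assumptions II.1, II.2, and III.1 hold. Let $q=2^r$ if the plant has depth at most $r$, or let $q=2$ if it is in general position. Then, uniformly over any bounded set of feasible $\xi$ and over all admissible noise,*

$$\|\hat u^*-\bar u^*\|\lesssim\bar\varepsilon^{\gamma},\qquad \gamma=\min\Big\{\beta_\alpha,\ \frac{\beta_\sigma}{2q-1}\Big\}. \tag{6}$$

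The proof is given in the appendix. It shows that two admissible inputs with nearly the same terminal state can be moved towards each other without changing either terminal state. For two minimizers that are far apart, this contradicts optimality.

Since $2q\gamma\le\beta_\alpha+\beta_\sigma\le2$, we have $\gamma\le1/q$. Equality holds exactly when

$$\beta_\alpha=\frac1q,\qquad\beta_\sigma=2-\frac1q. \tag{7}$$

The uniformity in Theorem III.1 is the same as in [1], where (1) is stated on arbitrary sublevel sets of a Lyapunov function. If $A$ is invertible, the feasible states form a compact set, and large sublevel sets reach its boundary. An LICQ cannot hold there, because it would make all nearby states feasible.

### B. Closed-loop stability

As in [1], we solve (4) at times $t=0,n,2n,\dots$ and apply the first $n$ planned inputs. Let $c_0$ be the smallest eigenvalue of $Q$ and $R$, and set $V(\xi)=J_L^*(\xi)+c_0\|\xi\|^2$.

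**Corollary III.1.** *In the setting of Theorem III.1, let $0\in\operatorname{int}\mathbb U$. For every $\bar V>0$, there are $c_V\in(0,1)$ and $c,\bar\varepsilon_{\max}>0$ such that $V(\xi_0)\le\bar V$ and $\bar\varepsilon\le\bar\varepsilon_{\max}$ imply*

$$V(\xi_{t+n})\le c_VV(\xi_t)+c\bar\varepsilon^\gamma,\qquad t=0,n,2n,\dots$$

*Proof.* We use the candidate from [1, Proposition IV.1]. Suppose $V(\xi_t)\le\bar V$. By (6), the next $n$ inputs and outputs differ from the nominal plan by $O(\bar\varepsilon^\gamma)$. Continuing with the remaining $M-n$ nominal inputs leaves a state of this order. By controllability, $n$ further inputs of the same order remove it, and they are admissible for small $\bar\varepsilon$. Hence $\xi_{t+n}$ is feasible and

$$J_L^*(\xi_{t+n})\le J_L^*(\xi_t)-c_0\|\xi_{t+n}\|^2+c\bar\varepsilon^\gamma .$$

On the sublevel set, $J_L^*(\xi)\le c_{\mathrm u}\|\xi\|^2$ for some $c_{\mathrm u}$. This follows from deadbeat control near the origin and from $J_L^*\le\bar V$ elsewhere. The claimed inequality follows with $c_V=c_{\mathrm u}/(c_{\mathrm u}+c_0)$. For small $\bar\varepsilon$ it gives $V(\xi_{t+n})\le\bar V$, so the argument can be repeated. ∎

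## IV. Limits of the continuity estimate

We now show that Theorem III.1 is sharp. Throughout this section, Assumption II.1 holds, $\mathbb U$ is the Euclidean unit ball, and

$$2\le m\le n,\qquad L>2n,\qquad \ell=n-m+2,\qquad q=2^{\ell-1}=2^{n-m+1}.$$

### A. A ring of delays

The plant consists of a ring of $\ell$ delays and $m-2$ integrators. Let $e_0,\dots,e_{\ell-1}$ be the first $\ell$ coordinate vectors of $\mathbb R^n$, with indices read modulo $\ell$. Define $Ae_j=e_{j-1}$, and let $A$ fix the other coordinate vectors.

Denote the first two entries of $u_k$ by $a_k,b_k$. The matrix $B_0$ maps them to $a_ke_0+b_ke_1$ and copies the other entries to the integrator coordinates. We consider

$$x_{k+1}=A(x_k-B_0u_k),\qquad y_k=x_k,\qquad Q=I+\mathbf 1\mathbf 1^\top,\qquad R=\rho I, \tag{8}$$

with $\rho>0$. This plant is controllable and observable, $A$ is a permutation matrix, and $B=-AB_0$ has orthonormal columns. Thus, Theorem III.1 applies with the above $q$.

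An input $u$ steers $x_0$ to $x_M=0$ exactly when $x_0=\Phi u$, where $\Phi u=\sum_kA^{-k}B_0u_k$. We have $\ker\Phi=\ker G$ and, with congruences modulo $\ell$,

$$e_j^\top\Phi u=\sum_{k\equiv j}a_k+\sum_{k\equiv j-1}b_k . \tag{9}$$

The states along the way are $x_k(u)=\sum_{i\ge k}A^{k-i}B_0u_i$. Problem (3) therefore minimizes the quadratic form

$$F(u)=\sum_{k=0}^{M-1}\big(\rho\|u_k\|^2+\|x_k(u)\|^2+(\mathbf 1^\top x_k(u))^2\big)$$

over $u\in\mathbb U^M$ with $\Phi u=x_0$.

Let $v$ be the input with $b_0=1$, $b_\ell=-1$, and all other entries zero. It is well defined because $M>\ell$. We have $\Phi v=0$. Moreover, $x_k(v)=-A^ke_1$ for $k\in\mathbb I_{[1,\ell]}$, and $x_k(v)=0$ otherwise. Consequently, every entrywise nonnegative $u$ with $b_0=b_\ell$ and $u_\ell\ne0$ satisfies

$$\nabla F(u)^\top v=-2\sum_{k=1}^{\ell}(A^ke_1+\mathbf 1)^\top x_k(u)<0. \tag{10}$$

We next define inputs $u^s$, $s\in[0,1]$, whose integrator entries are zero. The input $u^0$ has $(a_k,b_k)=(0,1)$ for $k\equiv1$ and $(a_k,b_k)=(1,0)$ otherwise. The input $u^s$ differs from it only in the entries

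$$(a_0,b_0)=\Big(1-\frac{s^2}2,\ \frac s2\Big),\qquad (a_\ell,b_\ell)=\Big(1-\frac{s^2}2,\ -\frac s2\Big),$$

$$b_j=s^{2^{\ell-j}},\qquad a_j=1-b_j^2,\qquad j\in\mathbb I_{[2,\ell-1]}.$$

Set $x^s=\Phi u^s$. Let $\xi^s$ be the extended state with zero past inputs and past outputs $A^{-k}x^s$, $k\in\mathbb I_{[1,n]}$.

**Proposition IV.1.** *Each $\xi^s$ is feasible, and $u^0$ is the only feasible input for $\xi^0$. Moreover, $x^s=x^0-s^qe_2$, and there is $c_1>0$ such that, for all small $s$,*

$$F(u^s)\le F(u^0)-c_1s. \tag{11}$$

*Proof.* For $b,s\in[0,1]$, we have $(1-b^2)^2+b^2\le1$ and $(1-s^2/2)^2+s^2/4\le1$. Hence $u^s\in\mathbb U^M$.

Suppose $u\in\mathbb U^M$ and $\Phi u=x^0$. For $j=2$, the right-hand side of (9) must equal its number of terms. All these terms are therefore one, which forces $u_k=u_k^0$ for $k\equiv1$ and $k\equiv2$. Applying (9) successively for $j=3,\dots,\ell$ gives $a_k=1$, and hence $u_k=u_k^0$, for $k\equiv j$. Thus $u=u^0$.

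When $u^0$ is replaced by $u^s$, the changes in (9) cancel for $j=1$ and for $j\in\mathbb I_{[3,\ell]}$. For $j=2$, the change is $-s^q$. Finally, $u^s=u^0+\frac s2v+O(s^2)$, so (10) gives (11). ∎

### B. A lower bound for every algorithm

An *algorithm* is any map from $\bar\varepsilon$, the measured data, and $\tilde\xi$ to an input sequence. It may be tailored to (8). Its *error* is the distance of this sequence from $\bar u^*$ for the true plant and the true initial condition.

**Theorem IV.1.** *There is $c>0$ such that, for all sufficiently small $\bar\varepsilon$, every algorithm has worst-case error at least $c\bar\varepsilon^{1/q}$ in each of the following settings.*

*(i) The plant is (8), the offline data are exact, and the initial condition is some $\xi^s$, measured with noise.*

*(ii) The initial condition is $\xi^0$ and is measured exactly. The plant is (8) with $B_0$ replaced by $(1+h)B_0$ for some $h\in[0,1]$, and the offline data are noisy.*

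*Proof.* In each setting, we give two instances with identical measurements whose optimal inputs differ by at least a constant times $\bar\varepsilon^{1/q}$. The triangle inequality then proves the claim. The first instance is always (8) at $\xi^0$ without noise, with optimal input $u^0$.

**(i). Online noise:** Let $s=\bar\varepsilon^{1/q}$. The output samples of $\xi^s$ and $\xi^0$ differ by $s^q=\bar\varepsilon$ in norm, so $\xi^s$ can be measured as $\xi^0$. By (11), the optimal input $u$ at $\xi^s$ satisfies $F(u)\le F(u^0)-c_1s$. Since $F$ is Lipschitz on $\mathbb U^M$, we obtain $\|u-u^0\|\gtrsim s$.

**(ii). Offline noise:** Apply $u^{\mathrm d}$ to the scaled plant from the same initial state. The outputs differ from $y^{\mathrm d}$ by at most $c_2h$ per sample, for some $c_2>0$. For $h=\bar\varepsilon/c_2$, they can thus be measured as $y^{\mathrm d}$. The extended state $\xi^0$ is consistent with both plants, since its inputs vanish.

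Let $s=h^{1/q}$, and let $\iota$ be the input whose only nonzero entry is $a_2=1$. Then $u'=(u^s+h\iota)/(1+h)$ lies in $\mathbb U^M$ and satisfies $(1+h)\Phi u'=x^0$. It is therefore feasible for the scaled plant. The cost $F_h$ of that plant obeys $F\le F_h\le(1+h)^2F$. Hence its optimal input $u$ satisfies

$$F(u)\le F_h(u')\le F(u^s+h\iota)\le F(u^0)-c_1s+O(s^q).$$

As before, $\|u-u^0\|\gtrsim s$. ∎

Theorems III.1 and IV.1 show that $2^{-(n-m+1)}$ is the exact worst-case exponent for plants with invertible $A$ and $\operatorname{rank}B=m$. No other regularizer or identification step can improve it.

The next result shows that the effect reaches the first applied input, with constants independent of $n$.

**Proposition IV.2.** *Let $m=2$, $n\ge3$, $L=2n+1$, $\rho=1$, and $0<s\le1/200$. The first optimal inputs at $x^s$ and $x^0$ differ by at least $s/4$, whereas $\|x^s-x^0\|=s^{2^{n-1}}$.*

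*Proof.* **(i). Feasible inputs:** Here $\ell=n$ and $M=n+1$. By (9), every feasible input for $x^s$ satisfies

$$(1-a_2)+(1-b_1)=s^q,\qquad 1-a_{j+1}=b_j\quad(j\in\mathbb I_{[2,n-2]}),$$

$$(1-a_0)+(1-a_n)=b_{n-1},\qquad a_1+b_0+b_n=0.$$

On the disc, $b^2\le2(1-a)$ and $a^2\le2(1-b)$. Thus $|a_1|\le2s^2$, and induction gives $0\le b_j\le2s^{2^{n-j}}$ for $j\in\mathbb I_{[2,n-1]}$. It follows that

$$\|u-u^0-b_0v\|_1=2\sum_{j=2}^{n-1}b_j+2|a_1|+s^q\le9s^2 .$$

For $u=u^s$, the same expression is at most $3s^2$.

**(ii). Cost comparison:** Let $g=\nabla F(u^0)$ and $K=n(n+1)$. The entries of $x_k(u^0)$ lie in $[0,2]$, their sum is $n+1-k$, and the entry along $A^ke_1$ is zero. Hence

$$g^\top v=-K,\qquad\|g\|_\infty\le2+2\sum_{k=0}^n(n+3-k)\le4K.$$

Also, $F(d)\le(2n+3)\|d\|_1^2\le K\|d\|_1^2$ for every $d$, so $F(u^s-u^0)\le2Ks^2$. The optimal input $u$ at $x^s$ satisfies

$$g^\top(u-u^0)\le F(u)-F(u^0)\le g^\top(u^s-u^0)+F(u^s-u^0).$$

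Dividing by $K$ gives $-b_0-36s^2\le-s/2+14s^2$. Therefore $b_0\ge s/2-50s^2\ge s/4$. At $x^0$, we have $b_0=0$. ∎

Consequently, for this plant, an algorithm can keep the first input within $\bar d<1/1600$ of the model-based one at all $\xi^s$ only if

$$\bar\varepsilon\le(8\bar d)^{2^{n-1}}.$$

The number of accurate digits required of the sensor thus grows exponentially with the order. The example in the introduction is the case $n=7$, $s=1/200$.

### C. The exact rate of robust data-driven MPC

It remains to show that (6) is sharp for each tuning.

**Theorem IV.2.** *Fix the data for (8). For every $\rho>0$, with at most one exception, and every tuning satisfying Assumption II.2, there is a feasible $\xi$ such that*

$$\|\hat u^*-\bar u^*\|\gtrsim\bar\varepsilon^\gamma$$

*for all sufficiently small $\bar\varepsilon$, with $\gamma$ as in (6). This holds when the realized noise is zero.*

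*Proof.* Write $\delta=\|\hat u^*-\bar u^*\|$. We use the notation and estimates (A2)–(A4) of the appendix.

**(i). The case $\beta_\alpha>\beta_\sigma/(2q-1)$:** Take $\xi=\xi^0$, and let $z^s$ be the trajectory with past $\xi^s$ and input $u^s$. Choose $\alpha=H^\dagger z^s$ in (4), and absorb the mismatch in the past outputs by a slack with $\|\sigma\|^2=ns^{2q}$. By (11),

$$J(\hat z)\le J(\bar z)-c_1s+ns^{2q}/\nu+O(\mu).$$

For $s=(c_1\nu/(2n))^{1/(2q-1)}$, the two terms involving $s$ sum to $-c_1s/2$. Together with (A3), this yields $s\lesssim\delta+\mu+\nu$. In the present case $\mu+\nu=o(s)$, so $\delta\gtrsim s\gtrsim\bar\varepsilon^\gamma$.

**(ii). The case $\beta_\alpha\le\beta_\sigma/(2q-1)$:** Let $u^+=\Phi^\top(e_0+\dots+e_{\ell-1})$. This input has $a_k=b_k=1$ and zero integrator entries, and it is orthogonal to $\ker\Phi$. Let $z_\rho$ be the optimal trajectory without input constraints from the state $\Phi u^+$, with zero past inputs.

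The trajectories $z_\rho$ are pairwise distinct. Indeed, if two coincided, subtracting their stationarity conditions would show that their common input is orthogonal to $\ker\Phi$. It would then equal $u^+$, which is not stationary by (10).

All $z_\rho$ lie in one affine space with direction $Z\ker G$. On this space, $\|H^\dagger z\|^2$ has a unique minimizer. For all but at most one $\rho$, there is therefore $w\in\ker G$ with

$$(H^\dagger z_\rho)^\top H^\dagger Zw\ne0 .$$

Scale the initial condition so that the unconstrained optimal inputs lie in $\operatorname{int}\mathbb U$. Then $\bar z$ is a positive multiple of $z_\rho$. By Theorem III.1, $\delta\lesssim\mu$, so the inputs $\hat u_k^*$ are also interior for small $\bar\varepsilon$. Both relations in (A4) then hold with equality, and $E=0$ gives

$$\langle\hat z-\bar z,Zw\rangle=-\mu\,(H^\dagger H\hat\alpha)^\top H^\dagger Zw .$$

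Since $\nu=o(\mu)$, (A3) gives $\eta=o(\mu)$. By (A2), $H\hat\alpha\to\bar z$, so the right-hand side has magnitude $\gtrsim\mu$. The left-hand side has magnitude $\lesssim\delta+\eta$, again by (A2). Hence $\delta\gtrsim\mu\gtrsim\bar\varepsilon^\gamma$. ∎

Thus (7) is the only pair of exponents under Assumption II.2 with the optimal worst-case rate. It lies just outside the range $\beta_\alpha+\beta_\sigma<2$ of [1]. The customary choice $\beta_\alpha=\beta_\sigma=1$, see [6], has the exact worst-case exponent $1/(2q-1)$.

Strong convexity cannot be replaced by convexity in Theorem III.1. This follows from a classical cone construction, compare [13, Appendix C]. Take $x_{k+1}=x_k-(a_k,b_k)$, $y_k=x_k$, $R=I$, and a third input that does not affect the state. Let $\mathbb U$ be the convex hull of the unit disc at height $-1$ and the point $(1,0,2)$. From $x_0=M(\cos\phi,\sin\phi)$, the third input is forced to equal $-1$ for small $\phi\ne0$, while its optimal value at $\phi=0$ is $0$. Hence no algorithm satisfies (1) on all bounded sets of feasible initial conditions.

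Exponents of the form $2^{-r}$ go back to Wang and Pang [8] for convex quadratic inequalities and to Sturm [9] for linear matrix inequalities. Their results bound the distance to one fixed feasible set. Estimate (1) concerns minimizers, and its constant must remain bounded as the feasible set varies. Our argument for this is a quantitative form of the locally nonconical property studied in [10]. For polytopic constraints, the nominal law is continuous and piecewise affine [7], so the roots in Proposition IV.1 do not arise as $s\to0$.

In the recent DD-MPC literature, Yang et al. [11] admit ellipsoidal input sets and prove continuity and practical stability. They use a terminal cost and a terminal region, a formulation that our lower bounds do not address. He et al. [12] derive statistical lower bounds on the risk of data-driven predictive controllers. In contrast, the obstruction in Theorem IV.1(i) comes from the constraint geometry and persists with an exact model.

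## V. Conclusion

We determined how far the reduction of measurement noise to an input disturbance extends to ellipsoidal input constraints with terminal equality constraints. For invertible $A$, $\operatorname{rank}B=m\ge2$, and $L>2n$, the optimal worst-case exponent is $2^{-(n-m+1)}$, and robust DD-MPC attains it with the tuning (7). Over all plants of order $n\ge2$, our results place this exponent between $2^{-n}$ and $2^{-(n-1)}$.

The lower bounds limit how closely any controller can reproduce model-based MPC near the edge of its feasible set. They do not imply instability, and we do not claim that the offset in Corollary III.1 is sharp.

## Appendix: Proof of Theorem III.1

We begin with the geometric step.

**Lemma A.1.** *Let $\mathbb U$ and $q$ be as in Theorem III.1. For each $\theta\in(0,1)$, there is $c_\theta>0$ with the following property. If $u,u'\in\mathbb U^M$ and $d=u'-u$ satisfies $\|Gd\|\le c_\theta\|d\|^q$, then there is $w\in\ker G$ with*

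$$\|w-d\|\le\theta\|d\|,\qquad u+\tfrac12w\in\mathbb U^M,\qquad u'-\tfrac12w\in\mathbb U^M.$$

*Proof.* Let $\delta=\|d\|$, which is bounded by compactness. We may assume $\delta>0$. Set $\Gamma=\max_I\|G_I^\dagger\|$ and $c_\theta=\tau^{2q-1}$. Here $\tau>0$ is sufficiently small and independent of $u,u'$.

**(i). Depth at most $r$:** Start with $W_0=\{0\}$. Among the indices $k$ with $\operatorname{im}G_k\not\subseteq W_{i-1}$, choose $k_i$ to maximize $\|d_k\|$. Put

$$\delta_i=\|d_{k_i}\|,\qquad W_i=W_{i-1}+\operatorname{im}G_{k_i}.$$

This process stops after $r'\le r$ steps, and we set $\delta_{r'+1}=0$.

Define thresholds $t_1=\tau\delta$ and $t_{i+1}=\tau t_i^2$. For small $\tau$ they decrease, and $t_{r+1}=c_\theta\delta^q$. Let $j\in\mathbb I_{[0,r']}$ be the smallest index with $\delta_{j+1}\le t_{j+1}$. Then $\delta_i>t_i\ge t_j$ for $1\le i\le j$.

Let $I=\{k:\operatorname{im}G_k\subseteq W_j\}$, and obtain $d'$ from $d$ by setting the blocks outside $I$ to zero. By the greedy choice, each removed block has norm at most $t_{j+1}$. Hence

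$$\|d-d'\|\le\sqrt M\,t_{j+1},\qquad Gd'\in W_j,\qquad\|Gd'\|\le(1+\sqrt M\|G\|)\,t_{j+1}.$$

There is therefore an $f$, supported on the blocks $k_1,\dots,k_j$, with

$$Gf=Gd',\qquad\|f\|\le\Gamma'\,t_{j+1},\qquad\Gamma'=\Gamma(1+\sqrt M\|G\|).$$

For $j=0$, we take $f=0$. Set $w=d'-f$. Then $Gw=0$ and $\|w-d\|\le(\sqrt M+\Gamma')\tau\delta\le\theta\delta$.

Outside $I$, we have $w_k=0$. For $k\in I$, the points $u_k+w_k/2$ and $u_k'-w_k/2$ equal $(u_k+u_k')/2\mp f_k/2$. If $f_k=0$, they lie in $\mathbb U$ by convexity. Otherwise $k=k_i$ for some $i\le j$, and

$$\|f_k\|\le\Gamma'\tau t_j^2\le\kappa\|d_k\|^2.$$

They then lie in $\mathbb U$ by Assumption III.1.

**(ii). General position:** Here $q=2$. Let $I=\{k:\|d_k\|>\tau\delta\}$, and define $d'$ as above. Then

$$\|d'\|\ge(1-\sqrt M\tau)\delta,\qquad\|Gd'\|\le\tau^3\delta^2+\sqrt M\|G\|\tau\delta .$$

For small $\tau$, this gives $\|d'\|>\Gamma\|Gd'\|$, so $G_I$ is not injective. By general position, it is surjective. Choose $f$ supported on $I$ with $Gf=Gd$ and $\|f\|\le\Gamma\tau^3\delta^2$. For small $\tau$, we have $\|f\|\le\theta\delta$ and $\|f\|\le\kappa\|d_k\|^2$ for all $k\in I$. Thus $w=d-f$ has the required properties. ∎

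*Proof of Theorem III.1.* Let $d=(\hat u^*-\bar u^*)_{[0,M-1]}$. The two inputs agree at all other times. Define

$$\delta=\|d\|,\qquad S=\mu\|\hat\alpha\|^2+\tfrac1\nu\|\hat\sigma\|^2,\qquad\eta=\sqrt{\nu(S+\mu)} .$$

For an input $w$ on $\mathbb I_{[0,M-1]}$, extended by zero, let $Zw$ be the resulting trajectory on $\mathbb I_{[-n,L-1]}$ from zero initial state. If $Gw=0$, its first and last $n$ samples vanish.

**(i). Cost bound:** The trajectory $\bar z$ is uniformly bounded. As in [1], we obtain a candidate for (4) by replacing its past outputs with the measured ones and taking $\alpha=H^\dagger\bar z$. The required slack is $O(\bar\varepsilon)$. By (5),

$$J(\hat z)+S\le J(\bar z)+O(\mu). \tag{A1}$$

In particular, $\hat z$ is uniformly bounded.

**(ii). Prediction error:** By (5), we have $\bar\varepsilon\lesssim\eta$ and

$$\|H\hat\alpha-\hat z\|=\|\hat\sigma-E\hat\alpha\|\lesssim\sqrt{\nu S}+\bar\varepsilon\sqrt{S/\mu}\lesssim\eta .$$

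The difference $H\hat\alpha-\bar z$ is a trajectory of (2). On its first and last $n$ samples, its input is zero and its output is $O(\eta)$. By observability, its states at times $-n$ and $M$ are $O(\eta)$. Subtracting its free response leaves $Zd$, whose state at time $M$ is $Gd$. Therefore

$$\|Gd\|+\|\hat z-\bar z-Zd\|+\|H\hat\alpha-\hat z\|\lesssim\eta . \tag{A2}$$

It follows that $|J(\hat z)-J(\bar z)|\lesssim\delta+\eta$. With (A1), this gives $S+\mu\lesssim\delta+\mu+\sqrt{\nu(S+\mu)}$. By Young's inequality,

$$S+\mu\lesssim\delta+\mu+\nu,\qquad|J(\hat z)-J(\bar z)|\lesssim\delta+\mu+\nu . \tag{A3}$$

**(iii). Comparison of the minimizers:** Suppose that

$$\delta>\Lambda\big(\mu+\nu^{1/(2q-1)}\big)$$

for some $\Lambda\ge1$. The implied constants below are independent of $\Lambda$ and $\theta$. Since $\nu$ is bounded, (A3) gives $S+\mu\lesssim\delta$. As $\delta$ is also bounded, we obtain

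$$\eta\lesssim\Lambda^{-1/2}\delta^q\lesssim\Lambda^{-1/2}\delta,\qquad\sqrt{\mu S}\lesssim\Lambda^{-1/2}\delta .$$

Fix $\theta\in(0,1)$. For sufficiently large $\Lambda$, (A2) allows us to apply Lemma A.1 to $\bar u^*$ and $\hat u^*$. Let $w$ be the resulting vector, and set $\alpha_w=H^\dagger Zw$. Then $\bar z+\frac12Zw$ is feasible for (3), and

$$(\hat z,\hat\alpha,\hat\sigma)-\tfrac12(Zw,\alpha_w,E\alpha_w)$$

is feasible for (4). The first-order optimality conditions of these convex problems give

$$\langle\bar z,Zw\rangle\ge0,\qquad\langle\hat z,Zw\rangle+\mu\hat\alpha^\top\alpha_w+\tfrac1\nu\hat\sigma^\top E\alpha_w\le0 . \tag{A4}$$

We have $\mu\|\hat\alpha\|\le\sqrt{\mu S}$ and, by (5), $\|E\|\|\hat\sigma\|/\nu\lesssim\sqrt{\mu S}$. Since $\|w\|\le2\delta$, (A4) implies $\langle\hat z-\bar z,Zw\rangle\lesssim\sqrt{\mu S}\,\delta$. Using (A2) once more,

$$\begin{aligned}\lambda_{\min}(R)\,\delta^2&\le\langle Zd,Zd\rangle\\&=\langle\hat z-\bar z,Zw\rangle+\langle Zd-\hat z+\bar z,Zw\rangle+\langle Zd,Z(d-w)\rangle\\&\lesssim(\Lambda^{-1/2}+\theta)\,\delta^2 .\end{aligned}$$

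Choosing first $\theta$ small and then $\Lambda$ large gives a contradiction. Hence $\delta\lesssim\mu+\nu^{1/(2q-1)}\lesssim\bar\varepsilon^\gamma$, which is (6). ∎
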